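\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{titlesec}
\titleformat*{\section}{\large\bfseries}
\titleformat*{\subsection}{\itshape}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ga}{\mathrm{Ga}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Exact minimax inference on the grand mean of\\ sparse gamma-distributed observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
Shrinkage methods for positive-valued data pull the observations toward a grand mean, which must be learned from the same data. We determine how well this can be done. There are $n$ independent gamma observations with a common shape. All but at most $s$ of them have mean $\beta$, the other means are arbitrary, $s/\sqrt n\to\infty$ and $\limsup s/n<1/2$. If the shape is known, the minimax error in probability for $\log\beta$ is asymptotic to
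\[
\frac1T\arcsin\frac{s}{n-s},\qquad\text{where}\quad \frac{\log(s^2/n)}{T}+\arctan\frac{\log(n/s)}{T}=\pi ,
\]
and one estimator attains it without knowing $s$. We also find the exact accuracy of confidence intervals that must remain valid for a larger number of signals. If the shape is only known to lie in a compact interval and $s\ge n^{1/2+c}$ for some $c>0$, the order of the error deteriorates from $s/(n\log n)$ to $s/(n\log\log n)$. We give the exact constant in this case too, and show that adaptation to $s$ doubles it.
\end{abstract}

\section{Introduction}

Sample variances of genes, average waiting times and average lengths of hospital stay come in long sequences that are naturally modeled by gamma distributions. Often most of the underlying means share one value, the grand mean, and a minority do not. Sparse shrinkage replaces most observations by something close to an estimate of this value, so its error is passed on to nearly every unit. Unlike the null value zero in a sparse normal model, the grand mean is seldom known. It may also be the quantity of main interest.

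\citet{HOHS} introduced global-local shrinkage priors for this setting. They estimate the grand mean and report a credible interval for it, but their theory treats it as known. This paper finds the limits of what can be learned about it. We allow up to $s$ of the $n$ means to be arbitrary, where $s/\sqrt n\to\infty$ and $s/n$ stays away from $1/2$. For a known common shape, we obtain the exact asymptotic minimax error and the exact accuracy of adaptive confidence intervals. For an unknown shape and $s\ge n^{1/2+c}$, we show that the logarithmic improvement over the order $s/n$ collapses to an iterated logarithm, and we again find the constant.

Several lines of work are related. \citet{DJ} studied sparse exponential data with a known null mean, and \citet{LS} developed empirical Bayes shrinkage of variances. If the exceptional observations may have any distribution, an error of order $s/n$ is unavoidable \citep{Huber}. When they remain in the sampling family, one faces the problem of the empirical null \citep{Efron}, which \citet{JC} and \citet{CJ} approached through the empirical characteristic function. For normal data, \citet{CDRV} treated one-sided signals, and \citet{KG} found the minimax rate for arbitrary signals. In our range of $s$ that rate is $(s/n)\{\log(s^2/n)\}^{-1/2}$, even if the variance is unknown. \citet{WCG} found the optimal order of adaptive confidence intervals for a known variance. \citet{DIKL} gave Fourier-analytic bounds on the sample complexity for general known location families.

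These results concern orders of magnitude. As far as we know, no exact minimax error has been found for an empirical null with arbitrary signals and $s\gg\sqrt n$, even for normal data. For gamma data we obtain it from estimating functions that take the place of the characteristic function and are analytic in a quadrant. A residue calculation produces least favorable priors with the same constant. Exact constants have been derived from approximation theory in other problems \citep{CL11}, and complex analysis has been used for minimax rates in mixtures \citep{PW}. Our argument also gives the exact constants for normal data with known variance when $s\ge n/(\log n)^2$.

Section \ref{sec:model} describes the model and constructs the estimator and the interval. Section \ref{sec:theory} states the three theorems, and Section \ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material, which follows the references.

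\section{Inference on the grand mean of gamma-distributed observations}\label{sec:model}

\subsection{Settings and models}

We observe independent variables
\[
y_i\sim\Ga(\delta,\delta/\lambda_i),\qquad i=1,\dots,n,
\]
where the two arguments are the shape and the rate, so that $E(y_i)=\lambda_i$. The shape $\delta>0$ is fixed and known until Section \ref{sec:shape}. For real $s<n/2$, let
\[
\Theta(s)=\bigl\{(\beta,\lambda)\in(0,\infty)^{n+1}:\ \#\{i:\lambda_i\ne\beta\}\le s\bigr\}.
\]
The signals, that is, the means different from $\beta$, may lie on either side of $\beta$ and at any distance from it. We consider sequences $s=s_n$ such that
\begin{equation}\label{C}
s/\sqrt n\to\infty,\qquad \limsup_{n\to\infty}s/n<1/2,
\end{equation}
and write
\[
\ep=s/n,\qquad m=\log(s^2/n),\qquad \ell=\log(n/s).
\]
For any $m,\ell>0$, let $T=T(m,\ell)$ be the unique positive root of
\begin{equation}\label{T}
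\frac mT+\arctan\frac\ell T=\pi .
\end{equation}
We write $T(s)$ when $m$ and $\ell$ are computed from $s$.

We call $r_n$ the \emph{exact minimax error} for a loss $\mathcal L$ if, for every $\eta\in(0,1)$,
\[
\lim_{n\to\infty}\inf\sup\pr\{\mathcal L>(1+\eta)r_n\}=0,\qquad
\liminf_{n\to\infty}\inf\sup\pr\{\mathcal L>(1-\eta)r_n\}\ge\frac12 .
\]
The infima are over all estimators and the suprema over the parameter space. At any fixed confidence level in $(1/2,1)$, the smallest error that can be guaranteed is then $\{1+o(1)\}r_n$.

\subsection{Estimating functions}

Let $X\sim\Ga(\delta,1)$, let $\psi$ be a complex-valued function, and put $g(h)=E\{\psi(e^hX)\}$. Suppose that $|g|\le1$ everywhere and that $g(h)\approx e^{\ii th}$ near zero. For a trial value $b$ near $\beta$, the expectation of $n^{-1}\sum_i\psi(\delta y_i/b)$ lies in a disc of radius $\ep$ centered near $(1-\ep)(\beta/b)^{\ii t}$. Its argument therefore locates $\log\beta$ to within about $t^{-1}\arcsin\{\ep/(1-\ep)\}$. We want $t$ to be as large as possible while the sampling error stays below $\ep$.

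The choice corresponding to the Fourier methods of \citet{JC} and \citet{KG} is $\psi(x)=x^{\ii t}/\varphi_\delta(t)$, where
\[
\varphi_\delta(t)=E(X^{\ii t})=\Gamma(\delta+\ii t)/\Gamma(\delta).
\]
Its sampling error reaches $\ep$ at $t\approx m/\pi$. This function has constant modulus, although large observations are rare and could be given more weight. The following result exploits that freedom.

\begin{prp}\label{prp}
For all sufficiently large $m$ and every $\ell>0$, there is a function $\psi:(0,\infty)\to\mathbb C$ with the following properties.
\begin{itemize}
\item[\rm(i)] $|g(h)|\le1$ for all real $h$.
\item[\rm(ii)] For $|h|\le m^{-1/2}$, we have $|g(h)|\ge1-m^{3/4}h^2$ and $g(h)=|g(h)|e^{\ii p(h)}$, where $p(0)=0$ and $p'(h)/T(m,\ell)\to1$ as $m\to\infty$, uniformly in $h$ and $\ell$.
\item[\rm(iii)] $\sup_x|\psi(x)|^2\le m^{-6}e^{m+\ell}$, and $E|\psi(e^hX)|^2\le m^{-6}e^m$ for $|h|\le m^{-1/2}$.
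\end{itemize}
\end{prp}

The function is given in \eqref{Phi}--\eqref{psi} of the Supplementary Material. Roughly, its squared modulus is $e^{m+\min(x,\ell)}$, which is proportional to $1/\max(e^{-x},\ep)$.

\subsection{Point and interval estimation}\label{sec:proc}

Divide the sample median of the $\delta y_i$ by the median of $X$, and round the logarithm of the result to the nearest multiple of $n^{-1/2}$. This defines the logarithm of a pilot estimate $b$.

Let $\ep_j$, $m_j=2j$, $\ell_j$ and $T_j$ correspond to the sparsity level $s_j=e^j\sqrt n$. We use $j_0\le j\le J$, where $j_0$ is a sufficiently large constant and $J$ is the largest integer with $\ep_J\le(\log n)^{-2}$. For $j<J$, take $\psi_j$, $g_j$ and $p_j$ from Proposition \ref{prp}. At the top level, take
\[
N=\bigl\lfloor(\log n-\sqrt{\log n})/\pi\bigr\rfloor,\qquad \psi_J(x)=x^{\ii N}/\varphi_\delta(N),\qquad g_J(h)=e^{\ii Nh},\qquad p_J(h)=Nh .
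\]
Put
\[
\Psi_j=\frac1n\sum_{i=1}^n\psi_j(\delta y_i/b),\qquad \hat V_j=\frac1{n^2}\sum_{i=1}^n|\psi_j(\delta y_i/b)|^2 .
\]
For $j<J$, we estimate $h=\log(\beta/b)$ by $\hat h_j=p_j^{-1}(\Arg\Psi_j)$, where $\Arg$ is the principal argument. At the top level the pilot may be too crude to determine the number of turns. We therefore accumulate the argument, setting $\hat h_J=\mathcal U_N(z)$ with
\[
\mathcal U_N(z)=\frac1N\sum_{k=1}^{N^2}\Arg\frac{z(k/N)}{z\{(k-1)/N\}},\qquad z(t)=\frac1{n\varphi_\delta(t)}\sum_{i=1}^n(\delta y_i/b)^{\ii t}.
\]
The level is selected by the method of \citet{Lepski}:
\begin{equation}\label{est}
\hat\jmath=\min\bigl\{j\ge j_0:\ |\hat h_j-\hat h_k|\le3\ep_k/T_k\text{ for }j\le k\le J\bigr\},\qquad \hat\beta=b\exp(\hat h_{\hat\jmath}).
\end{equation}

For interval estimation, let $S$ be an upper bound on the number of signals, put $\bar\ep=S/n$, and fix a constant $j_1\ge j_0$. Accept a value $\beta'=be^{h'}$ if $|\log(\beta'/\hat\beta)|\le\pi/\{2T(S)\}$ and
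\begin{equation}\label{acc}
|\Psi_j-(1-\bar\ep)g_j(h')|\le\bar\ep+\ep_j/m_j\quad\text{for all $j_1\le j\le J$ with $\hat V_j\le\ep_j^2/m_j^4$}.
\end{equation}
Let $\hat I$ be the smallest closed interval containing $\hat\beta$ and all accepted values.

\section{Theoretical properties}\label{sec:theory}

\subsection{Exact minimax error under sparsity}

\begin{thm}\label{thm1}
Let $\delta$ be known and let $s$ satisfy \eqref{C}. The exact minimax error over $\Theta(s)$ for the loss $|\log(\hat\beta/\beta)|$ is
\[
r(s)=\frac1{T(s)}\arcsin\frac s{n-s}.
\]
The estimator \eqref{est}, which does not depend on $s$, attains it: for every $\eta>0$,
\[
\sup_{\Theta(s)}\pr\{|\log(\hat\beta/\beta)|>(1+\eta)r(s)\}\to0 .
\]
\end{thm}

For a fixed fraction $\ep<1/2$ of signals, the grand mean can thus be estimated consistently, with error $\pi\arcsin\{\ep/(1-\ep)\}/\log n$. For $s=n^\gamma$, the root $T$ exceeds the frequency $m/\pi$ available to the characteristic function. Their ratio is about $1.12$, $1.37$ and $1.71$ at $\gamma=0.9$, $0.75$ and $0.6$, and it tends to $2$ as $\gamma\downarrow1/2$.

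The lower bound also limits every shrinkage estimator of $\lambda$. If more than half of its coordinates are within a given factor of $\beta$, then so is their median, which is an estimator of $\beta$.

\subsection{Confidence intervals under unknown sparsity}

Call an interval $I$ \emph{valid} if $\liminf_{n}\inf_{\Theta(S)}\pr(\beta\in I)\ge1-\alpha$. We ask how accurate it can be when there are in fact only $s\le S$ signals, a question of the type studied by \citet{CL04}. Accuracy is measured by the most distant value that the interval fails to exclude, $\rad(I)=\sup_{\beta'\in I}|\log(\beta'/\beta)|$. Let
\[
r(s,S)=\frac2{T(s)}\arcsin\sqrt{\frac{sS}{(n-s)(n-S)}}.
\]

\begin{thm}\label{thm2}
Let $\delta$ be known, let $\alpha\in(0,1)$, and let $S$ satisfy \eqref{C}. If the constant $j_1$ is sufficiently large, then $\hat I$ is valid. Moreover, for every sequence $s\le S$ satisfying \eqref{C} and every $\eta\in(0,1)$,
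\begin{itemize}
\item[\rm(i)] $\sup_{\Theta(s)}\pr\{\rad(\hat I)>(1+\eta)r(s,S)\}\to0$;
\item[\rm(ii)] every valid interval $I$ has $\liminf_n\sup_{\Theta(s)}\pr\{\rad(I)>(1-\eta)r(s,S)\}\ge1-\alpha$.
\end{itemize}
\end{thm}

Part (ii) applies to credible intervals under any prior. If $S$ is proportional to $n$, an interval whose radius is uniformly of smaller order than $\sqrt{s/n}/\log(s^2/n)$ on $\Theta(s)$ cannot be valid. Such a square-root loss was first found, for normal data, by \citet{WCG}. Our proofs give the constants in that model as well when signals are not very rare.

\begin{cor}\label{cor}
Let $x_i\sim N(\mu_i,1)$ be independent, with $\mu_i=\mu$ for all but at most $s$ indices. Suppose that $n/(\log n)^2\le s\le S$ and $\limsup S/n<1/2$. Then the conclusions of Theorems \ref{thm1} and \ref{thm2} hold, for suitable procedures not depending on $s$, with $\mu$ in place of $\log\beta$ and $\sqrt{\log n}$ in place of $T(s)$.
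\end{cor}

\subsection{Unknown shape}\label{sec:shape}

Now let $\delta$ range over $[\delta_1,\delta_2]$, where $0<\delta_1<\delta_2<\infty$, and put $\Theta^*(s)=[\delta_1,\delta_2]\times\Theta(s)$.

\begin{thm}\label{thm3}
Suppose that $n^{1/2+c}\le s\le(1/2-c)n$ for some $c>0$. Let $\mathcal L$ be either $|\hat\delta-\delta|$ or $\delta|\log(\hat\beta/\beta)|$, and put
\[
\rho(s)=\frac{\log\{n/(n-s)\}}{2\log\log n}.
\]
\begin{itemize}
\item[\rm(i)] The exact minimax error over $\Theta^*(s)$ is $\rho(s)$.
\item[\rm(ii)] There is an estimator, not depending on $s$, such that $\sup_{\Theta^*(s)}\pr\{\mathcal L>(2+\eta)\rho(s)\}\to0$ for every $\eta>0$.
\item[\rm(iii)] Let $s'=s/\sqrt{\log\log n}$. Any estimator with $\mathcal L=O_p\{\rho(s')\}$ uniformly on $\Theta^*(s')$ satisfies $\sup_{\Theta^*(s)}\pr\{\mathcal L>(2-\eta)\rho(s)\}\to1$ for every $\eta>0$.
\end{itemize}
\end{thm}

An unknown shape therefore multiplies the error for the grand mean by a factor of order $\log n/\log\log n$. An unknown normal variance has no such effect on the rate \citep{KG}.

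The reason is that a gamma variable of shape $\delta$ is the product of one of shape $\delta+\Delta$ and an independent $\mathrm{Beta}(\delta,\Delta)$ variable. For small $\Delta$, the beta variable lies within $1/\log n$ of one with probability about $(\log n)^{-\Delta}$. The data cannot resolve such distances, so a homogeneous sample looks like a sparse sample with a larger shape and a larger grand mean.

\section{Discussion}\label{sec:disc}

We have determined the first-order limits of inference on the grand mean of a sparse gamma sequence. The procedures were designed to attain these limits. Since the remainders decrease only logarithmically, or more slowly for an unknown shape, we make no claim about their performance in small samples.

Three questions remain. We do not know whether a posterior distribution, such as that of \citet{HOHS}, attains $r(s)$. Unequal shapes, which arise from unequal group sizes, are not covered. Finally, our least favorable priors place signals below the grand mean, so the lower bounds do not apply when all signals are known to be larger.

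\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on $n$, $m$, $\ell$, $j$ or $(\beta,\lambda)$. Uniform statements are proved along an arbitrary sequence of parameter values. ``With high probability'' means with probability tending to one.

\section{Preliminaries}

We use four elementary facts.
\begin{itemize}
\item[(P1)] The function $T(m,\ell)$ is increasing in each argument and homogeneous of degree one, and $m/\pi\le T\le2m/\pi$. For fixed $T$, the left side of \eqref{T} increases with $s$. Hence, for $\sqrt n<s\le s'<n$,
\[
T(s)\le T(s')\le T(s)\,\frac{\log(s'^2/n)}{\log(s^2/n)}.
\]
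\item[(P2)] We have $|\varphi_d(t)|^{-2}=\prod_{k\ge0}\{1+t^2/(d+k)^2\}$. By Stirling's formula, uniformly for real $t$ and for $d$ in compact subsets of $(0,\infty)$,
\[
|\varphi_d(t)|\asymp(1+|t|)^{d-1/2}e^{-\pi|t|/2},\qquad \frac{\Gamma'(d+\ii t)}{\Gamma(d+\ii t)}=\log(1+|t|)+O(1).
\]
\item[(P3)] If $(\beta,\lambda)\in\Theta(s)$ and $|f|\le1$, then $|n^{-1}\sum_if(\lambda_i)-(1-\ep)f(\beta)|\le\ep$. If $|w-w_0|\le a<|w_0|$, then $|\Arg(w/w_0)|\le\arcsin(a/|w_0|)$.
\item[(P4)] Let $z(t)=|z(t)|e^{\ii(th+a_t)}\ne0$ for $t=0,1/N,\dots,N$, where $a_0=0$ and $2\max_t|a_t|+|h|/N<\pi$. Then the sum defining $\mathcal U_N$ telescopes, and $\mathcal U_N(z)=h+a_N/N$.
\end{itemize}

\section{Proof of Proposition 1}

All limits in this section are as $m\to\infty$, uniformly in $\ell$. Put
\[
m'=m-m^{9/10},\qquad \ell'=\min(\ell,m^{7/6}),\qquad T'=T(m',\ell'),\qquad W=m^{1/3}.
\]
Then $T'\sim T(m,\ell)$. This follows from monotonicity and homogeneity if $\ell'=\ell$; otherwise both sides are asymptotic to $2m/\pi$.

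Define an analytic function $\Phi$ on the upper half-plane by
\begin{equation}\label{Phi}
\Phi(\ii T')=0,\qquad \Phi'(x)=\frac{\ii}{\pi}\Bigl(\frac{m'}x+\frac12\int_{-\ell'}^{\ell'}\frac{\dd a}{x-a}\Bigr).
\end{equation}
On the imaginary axis,
\[
\Phi'(\ii v)=\vartheta(v):=\{m'/v+\arctan(\ell'/v)\}/\pi ,
\]
so $\Phi(\ii v)=\ii\int_{T'}^v\vartheta$ is purely imaginary. Note that $\vartheta(T')=1$ and $|\vartheta'(v)|\le\vartheta(v)/v$.

The function $\re\Phi'$ is the Poisson integral of the symmetric measure consisting of mass $m'$ at zero and density $1/2$ on $[-\ell',\ell']$. Integrating horizontally from the imaginary axis gives $0\le\re\Phi\le(m'+\ell')/2$ in the first quadrant. The function $\Phi$ extends continuously to $x>0$, and the same integration gives
\begin{equation}\label{mod}
\re\Phi(x)=\{m'+\min(x,\ell')\}/2,\qquad x>0 .
\end{equation}

Let
\[
H(x)=e^{\Phi(x)}\Bigl(1+\frac{x-\ii T'}W\Bigr)^{-4},\qquad \psi_0(x)=\Gamma(\delta)x^{1-\delta}H(x-\delta)1(x>\delta).
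\]
For $\theta>0$,
\[
g_0(\theta):=E\{\psi_0(X/\theta)\}=\theta^\delta e^{-\delta\theta}\int_0^\infty H(x)e^{-\theta x}\dd x .
\]
In the first quadrant $H$ is bounded, and it is $O(|x|^{-4})$ at infinity. We may therefore rotate the path to the imaginary axis. Substituting $x=\ii(T'+Wt)$ gives $g_0(\theta)=\ii We^{-\ii T'\theta}A(\theta)$, where
\[
A(\theta)=\theta^\delta e^{-\delta\theta}\int_{-T'/W}^\infty\frac{e^{\ii\chi(t)}e^{\ii W(1-\theta)t}}{(1+\ii t)^4}\dd t,\qquad \chi(t)=\int_{T'}^{T'+Wt}\{\vartheta(v)-1\}\dd v .
\]
For fixed $t$, $\chi(t)=O(W^2/m)\to0$. By dominated convergence and Fourier inversion, uniformly in $\theta$,
\[
A(\theta)=\theta^\delta e^{-\delta\theta}\Bigl\{\frac\pi3u^3e^{-u}1(u>0)+o(1)\Bigr\},\qquad u=W(1-\theta).
\]
Hence $|A|$ attains its maximum over $(0,\infty)$ at a point $\theta_*=1+O(1/W)$, and $|A(\theta_*)|\ge c$. Differentiation under the integral gives $|A'|\le CW$ and $|A''|\le CW^2$ on $[1/2,2]$.

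Now set
\begin{equation}\label{psi}
\psi(x)=\psi_0(x/\theta_*)/g_0(\theta_*).
\end{equation}
Then
\[
g(h)=\frac{g_0(\theta_*e^{-h})}{g_0(\theta_*)}=\exp\{\ii T'\theta_*(1-e^{-h})\}\frac{A(\theta_*e^{-h})}{A(\theta_*)},
\]
which proves (i). For $|h|\le m^{-1/2}$, the last ratio is $1+O(m^{-1/6})$ and has derivative $O(W)$. Thus $p'(h)=T'\theta_*e^{-h}+O(W)\sim T(m,\ell)$. The function $|g|^2$ takes its maximum value one at $h=0$, and its second derivative is $O(W^2)$. Therefore $|g|\ge|g|^2\ge1-Cm^{2/3}h^2$, which proves (ii).

For $x>0$ we have $(x+\delta)^{1-\delta}(1+x/W)^{-4}\le CW$. Together with \eqref{mod} and $|g_0(\theta_*)|\ge cW$, this gives
\[
|\psi(x)|^2\le C\exp\{m'+\min(x/\theta_*,\ell')\},
\]
and the first bound in (iii) follows. For $|h|\le m^{-1/2}$,
\[
\min(e^hX/\theta_*,\ell')\le\min(X,\ell')+C\ell'/W,\qquad Ee^{\min(X,\ell')}\le C(1+\ell')^\delta .
\]
Hence $E|\psi(e^hX)|^2\le\exp(m-m^{9/10}+Cm^{5/6})$, which proves the second bound. \qed

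\section{Lemmas}

The first two lemmas serve the upper bounds and the last two the lower bounds. Rounding the pilot is Le Cam's discretization device \citep[Section 5.7]{vdV}, which allows us to treat $b$ as non-random.

\begin{lem}\label{pilot}
Assume \eqref{C} and fix $K\ge1$. For large $n$ and each $(\beta,\lambda)\in\Theta(s)$, there is a non-random set $\mathcal B$ of at most $2K+2$ points such that $\pr(b\notin\mathcal B)\le C/K^2$ and $|\log(\beta/b_0)|\le C\ep$ for all $b_0\in\mathcal B$. The constant $C$ does not depend on $K$.
\end{lem}

\begin{proof}
Let $F_0$ be the distribution function of $\log X$. The average distribution function of the $\log(\delta y_i/\beta)$ has the form $F=(1-\ep)F_0+\ep F_1$ for a distribution function $F_1$. Its median $x_*$ satisfies $|F_0(x_*)-1/2|\le\ep/\{2(1-\ep)\}\le1/2-c$. Thus $x_*$ is within $C\ep$ of the median of $F_0$, and $F'\ge F_0'/2\ge c$ on $[x_*-1,x_*+1]$.

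By Chebyshev's inequality for the empirical distribution function, the sample median is within $Kn^{-1/2}$ of $x_*$ except with probability $C/K^2$. Rounding leaves at most $2K+2$ values, and $(K+1)n^{-1/2}=o(\ep)$.
\end{proof}

Write $h=\log(\beta/b)$, so that $|h|\le C\ep$ with high probability. Let $j_*=\min(J,\lceil m/2\rceil)$. Under \eqref{C}, we have $j_*\to\infty$ and $\ep_{j_*}\le e\ep$, and (P1) gives $T_{j_*}\sim T(s)$. Also $N\sim T_J\sim(\log n)/\pi$.

\begin{lem}\label{noise}
Assume \eqref{C}. With high probability,
\begin{equation}\label{top}
|\hat h_J-h|\le\frac1N\arcsin\frac{\ep+\ep_J/m_J}{1-\ep},
\end{equation}
and the inequalities
\begin{equation}\label{good}
|\Psi_j-(1-\ep)g_j(h)|\le\ep+\ep_j/m_j,\qquad \hat V_j\le\ep_j^2/m_j^4
\end{equation}
hold for $j=J$. If $\ep=O(\ep_J)$ and $k_0$ is a fixed integer, then with high probability \eqref{good} holds for all $j_*-k_0\le j\le J$.
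\end{lem}

\begin{proof}
By (P2), $|\varphi_\delta(t)|^{-2}\le ne^{-\sqrt{\log n}/2}$ for $|t|\le N$ and large $n$. By (P3),
\[
z(t)=e^{\ii th}(1-\ep+\ep\omega_t+e_t),
\]
where $|\omega_t|\le1$ and the centered term $e_t$ does not involve $b$ and has $E|e_t|^2\le e^{-\sqrt{\log n}/2}$. So, with high probability, $|e_t|\le\ep_J/m_J$ at all $N^2+1$ grid points. Since $h/N\to0$ in probability and $\ep$ is bounded away from $1/2$, (P3) and (P4) give \eqref{top}.

For \eqref{good}, Lemma \ref{pilot} and a union bound, with $K$ arbitrarily large, reduce the claim to non-random $b$ with $|h|\le C\ep$. Put $V_j=E\hat V_j$, which bounds the variance of $\Psi_j$. The bound on $\varphi_\delta$ gives $V_J\le\ep_J^2/m_J^6$. If $\ep=O(\ep_J)$, then $|h|\le m_j^{-1/2}$, and Proposition \ref{prp}(iii) gives
\[
V_j\le\frac{e^{m_j}+\ep e^{m_j+\ell_j}}{nm_j^6}=\frac{\ep_j^2}{m_j^6}\Bigl(1+\frac\ep{\ep_j}\Bigr)\le\frac{C\ep_j^2}{m_j^6},\qquad j_*-k_0\le j<J .
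\]
By (P3) and the inequalities of Chebyshev and Markov, \eqref{good} fails with probability at most $C/j^2$. The sum over $j\ge j_*-k_0$ tends to zero.
\end{proof}

The measures in the next lemma are an asymmetric version of those in the classical interpolation formulas behind Bernstein's inequality \citep[Chapter 11]{Boas}.

\begin{lem}\label{riesz}
Let $0<q_1\le q_2<1$ and $d=\arcsin\sqrt{q_1q_2}$. There are $0<u_1<u_2<\pi$ with $u_2-u_1=2d$ such that the residues of
\[
R(u)=\frac{2d\sin u_1}{(u-u_1)(u-u_2)\sin u},
\]
placed at the poles, form a signed measure $\nu_2-\nu_1$ with the following properties. Each $\nu_k$ is positive, has an atom of mass $w_k\in[1/2,1]$ at $u_k$, and has mass $w_kq_k$ elsewhere. Moreover, $2d\sin u_1\le2\pi q_1$.
\end{lem}

\begin{proof}
By continuity, we can choose $a_1\in(0,\pi/2-d)$ and $a_2=a_1+d$ with $\sin a_1/\cos a_2=\sqrt{q_1/q_2}$. Put $u_k=2a_k$. The residue at $u_1$ is $-w_1=-1$, that at $u_2$ is $w_2=\sin u_1/\sin u_2$, and that at $k\pi$ has the sign of $(-1)^k$. By the partial fraction expansion of the cotangent, the absolute residues at the odd and the even multiples of $\pi$ sum, respectively, to
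\begin{align*}
\frac{\sin u_1}2(\tan a_2-\tan a_1)&=\frac{\sin a_1}{\cos a_2}\sin d=q_1,\\
\frac{\sin u_1}2(\cot a_1-\cot a_2)&=w_2\frac{\cos a_2}{\sin a_1}\sin d=w_2q_2 .
\end{align*}
Both measures have total mass $\sin u_1(\cot a_1+\tan a_2)/2$, so $w_2=(1+q_1)/(1+q_2)$. Finally, $2d\sin u_1\le2\pi\sin d\sin a_1\le2\pi q_1$.
\end{proof}

\begin{lem}\label{lower}
Let $s\le S$ both satisfy \eqref{C}, and fix a small $\eta>0$. There are values $\beta_1,\beta_2$ and priors $\Pi_1,\Pi_2$ for $\lambda$ such that
\begin{itemize}
\item[\rm(a)] $\Pi_1\{(\beta_1,\lambda)\in\Theta(s)\}\to1$ and $\Pi_2\{(\beta_2,\lambda)\in\Theta(S)\}\to1$;
\item[\rm(b)] $\log(\beta_1/\beta_2)\ge(1-C\eta)r(s,S)$ for large $n$, where $C$ does not depend on $\eta$;
\item[\rm(c)] the total variation distance between the two marginal laws of $(y_1,\dots,y_n)$ tends to zero.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Step 1: two analytic maps.} Write $T=T(s)$. On $\re\zeta>0$, using principal branches, define
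\begin{align*}
\theta(\zeta)&=\eta+\frac{1-\eta}\pi\{m\zeta+\arctan(\ell\zeta)\},\\
u(\zeta)&=\frac{1+\eta}\pi\Bigl\{(m+\ell)\log\zeta-\frac\ell2\log(1+\ell^2\zeta^2)\Bigr\}+u_0 ,
\end{align*}
where the real constant $u_0$ makes $u(1/T)=0$. By \eqref{T}, $\theta(1/T)=1$. We have $\re\theta\ge\eta$ and
\begin{equation}\label{der}
\zeta u'(\zeta)=\frac{1+\eta}\pi\Bigl(m+\frac\ell{1+\ell^2\zeta^2}\Bigr)=\frac{1+\eta}{1-\eta}\,\theta'(\zeta).
\end{equation}
Thus $u$ maps $(0,\infty)$ increasingly onto $\mathbb R$. Since $\arg(1+\ell^2\zeta^2)$ lies between $0$ and $2\arg\zeta$, we also have $|\im u|\ge m|\arg\zeta|/\pi$. In particular, $u$ is real only for real $\zeta$. The boundary values at $\zeta=\ii t$ satisfy
\begin{equation}\label{bdry}
(\re\theta,\ |\im u|)=
\begin{cases}
\bigl(\eta,\ (1+\eta)(m+\ell)/2\bigr), & 0<|t|<1/\ell,\\
\bigl((1+\eta)/2,\ (1+\eta)m/2\bigr), & |t|>1/\ell .
\end{cases}
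\end{equation}

\emph{Step 2: the priors.} Apply Lemma \ref{riesz} with $q_1=(1-\eta)s/(n-s)$ and $q_2=(1-\eta)S/(n-S)$. Transport $\nu_k$ by the map $u(\zeta)\mapsto\theta(\zeta)$, $\zeta>0$, and let $\theta_k$ be the image of $u_k$. Multiply the transported measure by $\{4\theta/(1+\theta)^2\}^\delta\le1$, and add an atom of mass $\eta\ep/8$ at $\theta=\eta$. Call the result $G_k$. Under $\Pi_k$, the rates $\delta/\lambda_i$ are independent draws from $G_k$, normalized to have mass one. Put $\beta_k=\delta/\theta_k$.

By \eqref{der}, on the range $0\le u\le\pi$ we have $\zeta=\{1+O(1/m)\}/T$ and $\dd\theta/\dd u=\zeta(1-\eta)/(1+\eta)$. Hence $\theta_k\to1$ and
\[
\log\frac{\beta_1}{\beta_2}\sim\frac{1-\eta}{1+\eta}\cdot\frac2T\arcsin\sqrt{q_1q_2}.
\]
This proves (b), because $S/n$ is bounded away from $1/2$.

Under $G_k$, the odds of $\theta\ne\theta_k$ are at most $\{1+o(1)\}(q_k+\eta\ep/4)$. For large $n$, the corresponding probabilities are at most $(1-\eta/4)s/n$ and $(1-\eta/4)S/n$. Chebyshev's inequality for the binomial counts gives (a).

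\emph{Step 3: a contour integral.} Let $f_k(x)=\int\Ga(x\mid\delta,\theta)G_k(\dd\theta)$. For fixed $n$ and $x>0$, consider
\[
F_x(\zeta)=\Bigl\{\frac{2\theta(\zeta)}{1+\theta(\zeta)}\Bigr\}^{2\delta}e^{-x\theta(\zeta)}.
\]
This function is analytic on $\re\zeta>0$, and $|F_x|\le4^\delta e^{-x\re\theta}$. The poles of $F_x(\zeta)R\{u(\zeta)\}u'(\zeta)$ in that half-plane are real, and its residues sum to $\Gamma(\delta)x^{1-\delta}\{f_2(x)-f_1(x)\}$.

Integrate around a half-annulus centered at zero and indented at $\pm\ii/\ell$. Let its radii tend to $0$ and $\infty$ through values at which $u\in\pi/2+\pi\mathbb Z$. On these semicircles the oscillation of $\re u$ tends to zero, so eventually $|\sin u|\ge1/2$. On the shrinking indentations, $|\sin u|\ge\sinh(m/4)$. On all four arcs, $\int|\dd u|$ stays bounded and $|u|\to\infty$, so their contributions vanish. Only the imaginary axis remains.

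By \eqref{der} and \eqref{bdry}, that axis splits into six pieces, on each of which $\im u$ is constant and $\re u$ is monotone. On each piece,
\[
\int\frac{|\dd u|}{|u-u_1||u-u_2|}\le\frac\pi{|\im u|},\qquad |\sin u|\ge\sinh|\im u| .
\]
The numerator of $R$ is at most $4\pi\ep$. Therefore \eqref{bdry} gives
\[
|f_2(x)-f_1(x)|\le C\ep x^{\delta-1}\bigl\{e^{-(1+\eta)(m+\ell)/2}e^{-\eta x}+e^{-(1+\eta)m/2}e^{-(1+\eta)x/2}\bigr\}.
\]

\emph{Step 4: the distance.} The atoms at $\eta$ and $\theta_1$ give $f_1(x)\ge cx^{\delta-1}\max\{\ep e^{-\eta x},e^{-(1+\eta/2)x}\}$. Since $\ep e^{-m-\ell}=\ep^2e^{-m}=1/n$,
\[
\|\sqrt{f_1}-\sqrt{f_2}\|_2^2\le\int\frac{(f_2-f_1)^2}{f_1}\le C\bigl\{\ep e^{-(1+\eta)(m+\ell)}+\ep^2e^{-(1+\eta)m}\bigr\}\le\frac{Ce^{-\eta m}}n=o(1/n).
\]
Normalizing $f_1$ and $f_2$ multiplies the left side by at most $4/\!\int f_1\le8$. The squared Hellinger distance is subadditive over products, so (c) follows.
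\end{proof}

\section{Proof of Theorem 1}

\emph{Lower bound.} Use Lemma \ref{lower} with $S=s$, noting that $r(s,s)=2r(s)$. For any estimator $\tilde\beta$, the two events $|\log(\tilde\beta/\beta_k)|<(1-C\eta)r(s)$, $k=1,2$, are disjoint. By (c), one of them has probability at most $1/2+o(1)$ under the corresponding marginal law. By (a), the same bound holds at some point of $\Theta(s)$. As $\eta$ is arbitrary, the lower bound follows.

\emph{Upper bound.} By passing to subsequences, we may assume that $\ep/\ep_J$ either tends to infinity or is bounded.

In the first case, $N\sim T(s)$, and \eqref{top} gives $|\hat h_J-h|\le\{1+o(1)\}r(s)$ with high probability. By \eqref{est}, $|\hat h_{\hat\jmath}-\hat h_J|\le3\ep_J/T_J=o\{r(s)\}$, which settles this case.

In the second case, $r(s)\sim\ep/T(s)$. Fix $k_0$, and work on the event of Lemma \ref{noise}, together with $|h|\le C\ep=O\{(\log n)^{-2}\}$. Then $p_j(h)\to0$ and $|g_j(h)|\to1$ uniformly in $j$. From \eqref{good}, (P3) and Proposition \ref{prp}(ii), and from \eqref{top} when $j=J$, we obtain
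\begin{equation}\label{each}
|\hat h_j-h|\le\{1+o(1)\}\frac{\ep+\ep_j/m_j}{T_j},\qquad j_*-k_0\le j\le J,
\end{equation}
uniformly in $j$.

We claim that $\hat\jmath\le j_*$. This is trivial if $j_*=J$. Otherwise $\ep\le\ep_{j_*}$. Since $\ep_k/T_k$ increases with $k$ by (P1), \eqref{each} gives $|\hat h_{j_*}-\hat h_k|\le\{2+o(1)\}\ep_k/T_k$ for all $k\ge j_*$, which proves the claim.

For $j_*-k_0\le j\le j_*$, the right side of \eqref{each} is $\{1+o(1)\}r(s)$. This covers the case $\hat\jmath\ge j_*-k_0$. If $\hat\jmath<k=j_*-k_0$, then
\[
|\hat h_{\hat\jmath}-h|\le|\hat h_k-h|+3\ep_k/T_k\le\{1+3e^{1-k_0}+o(1)\}r(s).
\]
Since $k_0$ is arbitrary and $\log(\hat\beta/\beta)=\hat h_{\hat\jmath}-h$, the theorem follows. \qed

\section{Proofs of Theorem 2 and Corollary 1}

\begin{proof}[Proof of Theorem \ref{thm2}]
\emph{Validity.} Let $(\beta,\lambda)\in\Theta(S)$. Since $r(S)T(S)\le\pi/2-c$, Theorem \ref{thm1} gives $|\log(\beta/\hat\beta)|\le\pi/\{2T(S)\}$ with high probability.

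Now fix a non-random $b$ and a level $j$, and put $V_j=E\hat V_j$. If $V_j\le2\ep_j^2/m_j^4$, then by (P3) and Chebyshev's inequality, the true value violates the inequality in \eqref{acc} with probability at most $2/m_j^2$. If $V_j>2\ep_j^2/m_j^4$, the level is used only when $\hat V_j\le V_j/2$. Since $\sup|\psi_j|^2\le s_j/m_j^6$, this has probability at most
\[
\frac{4\,\mathrm{Var}(\hat V_j)}{V_j^2}\le\frac{4\sup|\psi_j|^2}{n^2V_j}\le\frac2{m_j^2}.
\]
These bounds sum over $j\ge j_1$ to at most $1/j_1$. By Lemma \ref{pilot}, the non-coverage probability is at most $(2K+2)/j_1+C/K^2+o(1)$. Choosing first $K$ and then $j_1$ proves validity.

\emph{Part (i).} Let $(\beta,\lambda)\in\Theta(s)$, $T=T(s)$ and $j=j_*$. The following statements hold with high probability, uniformly over accepted values $\beta'=be^{h'}$. By Theorem \ref{thm1} and $T(S)\ge T$,
\[
T|h'-h|\le\pi/2+\{1+o(1)\}Tr(s)\le\pi-c .
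\]
Furthermore,
\[
|g_j(h)|=1-o(\ep),\qquad \kappa:=|g_j(h')|=1-o(1),\qquad D:=|p_j(h')-p_j(h)|=\{1+o(1)\}T|h'-h| .
\]
For $j=J$ these are immediate. For $j<J$ they follow from Proposition \ref{prp}(ii), because $|h|\le C\ep$, $\ep\le(\log n)^{-2}$ and $|h'|=O(1/m_j)$. In particular $D<\pi$.

By Lemma \ref{noise}, level $j$ is used in \eqref{acc}. Combining \eqref{acc} with \eqref{good} gives
\[
\bigl|(1-\ep)e^{\ii p_j(h)}-(1-\bar\ep)\kappa e^{\ii p_j(h')}\bigr|\le\bar\ep+\ep+o(\ep).
\]
After squaring,
\[
\{1-\ep-(1-\bar\ep)\kappa\}^2+4(1-\ep)(1-\bar\ep)\kappa\sin^2(D/2)\le(\bar\ep+\ep)^2+o(\ep\bar\ep).
\]
The first term is at least $(\bar\ep-\ep)^2$, since $\kappa\le1$. Hence
\[
\sin^2(D/2)\le\{1+o(1)\}\frac{\ep\bar\ep}{(1-\ep)(1-\bar\ep)},
\]
which gives $|h'-h|\le\{1+o(1)\}r(s,S)$. The point $\hat\beta$ satisfies the same bound, because $r(s)\le r(s,S)/2$.

\emph{Part (ii).} By Lemma \ref{lower}(a), a valid interval contains $\beta_2$ with probability at least $1-\alpha-o(1)$ under the second marginal law. By (c), the same is true under the first, and hence at some point $(\beta_1,\lambda)\in\Theta(s)$. On that event $\rad(I)\ge(1-C\eta)r(s,S)$, and $\eta$ is arbitrary.
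\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For the upper bounds, use only level $J$. Replace $\log(\delta y_i)$ by $x_i$, $\log X$ by a standard normal variable, $\varphi_\delta(t)$ by $e^{-t^2/2}$, and $N$ by $\lfloor(\log n-\sqrt{\log n})^{1/2}\rfloor$. Then $e^{N^2}\le ne^{-\sqrt{\log n}}$ and $\ep_J/m_J=o(\ep)$, so the arguments for that level apply unchanged.

For the lower bounds, we need the analogue of Lemma \ref{lower}. Put $T^2=(1+\eta)\log n$, and let $\phi$ be the standard normal density and $q$ the Cauchy density with scale $T$. Take as mixing measures the images of $\nu_1,\nu_2$ under $u\mapsto u/T$, each with $(\eta\ep/8)q$ added. Properties (a) and (b) hold as before. Integrating $\phi(x-u/T)R(u)$ along the lines $u=a\pm\ii T^2$ gives
\[
|f_2(x)-f_1(x)|\le C\ep e^{-T^2/2}\int\frac{\phi(x-a/T)}{a^2+T^4}\dd a\le C\ep e^{-T^2/2}(\phi*q)(x).
\]
Since $f_1\ge(\eta\ep/8)\,\phi*q$, we get $\int(f_2-f_1)^2/f_1\le Ce^{-T^2}=o(1/n)$, which yields (c).
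\end{proof}

\section{Proof of Theorem 3}

Write $\rho=\rho(s)$, which is of order $\ep/\log\log n$.

\emph{Upper bounds.} In this section let $N=\lfloor\log n/\log\log n\rfloor$, and put
\[
\hat\varphi(t)=\frac1n\sum_{i=1}^ny_i^{\ii t},\qquad Q(t)=\frac1n\sum_{i=1}^n(\lambda_i/\delta)^{\ii t}.
\]
By (P2) and Chebyshev's inequality, with high probability,
\begin{equation}\label{ecf}
\max_{t=0,1/N,\dots,N}|\hat\varphi(t)/\varphi_\delta(t)-Q(t)|\le n^{-1/2+o(1)}=o(\ep).
\end{equation}
For integers $|t|<N$, let $w_t=(N-|t|)/N^2$, and define
\[
F(d)=\sum_{|t|<N}w_t|\hat\varphi(t)/\varphi_d(t)|^2,\qquad d>0 .
\]
By the product formula in (P2), $F$ almost surely decreases strictly from $\infty$ to a limit below one. Let $\tilde\delta$ solve $F(\tilde\delta)=1$.

The Fej\'er kernel $\mathcal F(x)=\sum_tw_te^{\ii tx}$ takes values in $[0,1]$ and equals one at zero. Hence
\[
\sum_tw_t|Q(t)|^2=\frac1{n^2}\sum_{i,k}\mathcal F\{\log(\lambda_i/\lambda_k)\}\in[(1-\ep)^2,1].
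\]
On the event \eqref{ecf}, therefore, $2\log(1-\ep)-o(\ep)\le\log F(\delta)\le o(\ep)$.

For $|v|\le C/\log N$, (P2) gives
\begin{equation}\label{ratio}
\varphi_\delta(t)/\varphi_{\delta-v}(t)=\exp[v\{\log(1+|t|)+O(1)\}].
\end{equation}
Since $\sum_tw_t\log\{N/(1+|t|)\}=O(1)$, it follows that
\[
\log F(\delta-v)=\log F(\delta)+2v\log N+O(|v|).
\]
As $\log N\sim\log\log n$, for each fixed $\eta>0$ this is eventually negative at $v=-\eta\rho$ and positive at $v=(2+\eta)\rho$. Thus, with high probability,
\[
-\eta\rho\le\delta-\tilde\delta\le(2+\eta)\rho .
\]
For the first loss, $\hat\delta=\tilde\delta$ proves (ii), and $\hat\delta=\tilde\delta+\rho$ proves the upper bound in (i).

For the second loss we also estimate the scale $\sigma=\beta/\delta$. Let $\tilde y$ be the sample median, so that $\log(\sigma/\tilde y)=O_p(1)$ as in Lemma \ref{pilot}. Put
\[
\hat\sigma=\tilde y\exp\{\mathcal U_N(z)\},\qquad z(t)=\tilde y^{-\ii t}\hat\varphi(t)/\varphi_{\tilde\delta}(t).
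\]
By \eqref{ratio}, the argument of $\varphi_\delta/\varphi_{\tilde\delta}$ is $O_p(\rho)$ uniformly in $t$. So \eqref{ecf}, (P3) and (P4) give $\log(\hat\sigma/\sigma)=O_p(\ep/N)=o_p(\rho)$. With $\hat\beta=\hat\delta\hat\sigma$, we have $\delta\log(\hat\beta/\beta)=\hat\delta-\delta+o_p(\rho)$, as required.

\emph{Lower bounds.} Fix a small $\eta>0$, and put
\[
M=2\log n,\qquad \Delta=-\frac{\log\{1-(1-\eta)\ep\}}{\log M},\qquad \delta=\delta_1,\qquad \delta'=\delta+\Delta .
\]
For large $n$, we have $\delta'\le\delta_2$ and $\Delta\ge2(1-C\eta)\rho$, with $C$ independent of $\eta$.

Let $f_d$ now denote the density of the logarithm of a $\Ga(d,1)$ variable. Then $f_\delta=f_{\delta'}*L$, where $L$ is the law of the logarithm of a $\mathrm{Beta}(\delta,\Delta)$ variable. At $-v$, for $0<v\le1$, the density of $L$ is
\[
\frac{\Gamma(\delta+\Delta)}{\Gamma(\delta)\Gamma(\Delta)}e^{-\delta v}(1-e^{-v})^{\Delta-1}=\Delta v^{\Delta-1}\{1+O(\Delta+v)\}.
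\]
Let $L_0$ be the restriction of $L$ to $[-1/M,0]$. Its mass is $w=M^{-\Delta}\{1+O(\Delta)\}$, and $\int|v|L_0(\dd v)\le C\Delta/M$. Put $\mu=L_0-wD_0$, where $D_0$ is the unit mass at zero.

Take a real Schwartz function $k_1$ whose Fourier transform equals one on $[-1,1]$, and let $k_M(x)=Mk_1(Mx)$ and $q(x)=M/\{\pi(1+M^2x^2)\}$. For $|v|\le1/M$,
\[
|k_M(x-v)-k_M(x)|\le CM|v|q(x),\qquad q(x-v)\ge q(x)/3 .
\]
Hence $|k_M*\mu|\le C\Delta q$ and $L*q\ge cq$. For a sufficiently large constant $K$, both
\[
G_1=D_0+K\Delta q,\qquad G_2=wD_0+(L-L_0)+k_M*\mu+K\Delta\,L*q
\]
are therefore positive measures. Each has mass $1+K\Delta$.

In the first model, the shape is $\delta$ and the logarithms of the scales are drawn independently from the normalized $G_1$. In the second, we use $\delta'$ and $G_2$. The grand means are $\delta$ and $\delta'$. The probabilities of a signal are $O(\Delta)=o(s'/n)$ and
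\[
1-w/(1+K\Delta)=\{1-\eta+o(1)\}\ep ,
\]
respectively. With high probability, the parameters thus lie in $\Theta^*(s')$ under the first model and in $\Theta^*(s)$ under the second.

Since $L*G_1-G_2=\mu-k_M*\mu$,
\[
\|f_\delta*G_1-f_{\delta'}*G_2\|_1\le2\|f_{\delta'}-k_M*f_{\delta'}\|_1 .
\]
The Fourier transform of $f_{\delta'}-k_M*f_{\delta'}$ vanishes on $[-M,M]$. By (P2), it and its derivative are bounded by $Ce^{-|t|}$. The Cauchy--Schwarz inequality with weight $1+x^2$ and Plancherel's identity bound the last norm by $Ce^{-M}=Cn^{-2}$. So the total variation distance between the two laws of the sample tends to zero.

For either loss and any estimate, the losses under the two models satisfy
\[
\mathcal L_1+\mathcal L_2\ge\delta\log(\delta'/\delta)=\{1+o(1)\}\Delta .
\]
One of them is therefore at least $(1-C\eta)\rho$ with probability at least $1/2-o(1)$ under its own model. This proves the lower bound in (i).

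Under the hypothesis of (iii), $\mathcal L_1=O_p\{\rho(s')\}=o_p(\rho)$ under the first model, and hence also under the second. Thus $\mathcal L_2\ge2(1-C\eta)\rho$ with high probability under the second model. Since $\eta$ is arbitrary, (iii) follows. \qed

\end{document}
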